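# Complete Invariance without Interleaving: One Linear Isotropic Layer Identifies Compactly Supported Nonnegative Images in the Plane but Not in Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—A pointwise back-end cannot compare different locations. Qi et al. use this fact to argue that a vision backbone should interleave spatial and channel mixing. This paper asks whether omitting the interleaving loses information, for compactly supported images in the continuous setting. In the plane, it need not. We prove that nine fixed isotropic filters, applied once, identify every image of nonzero total intensity up to a rigid motion. The unordered set of response vectors suffices. We also construct one positive, radially decreasing blur whose response histogram identifies every nonnegative image, and show that the Gaussian lacks this property. In every dimension at least three the conclusion reverses. Two explicit noncongruent volumes have the same joint histogram under every bank of linear isotropic filters, while a pointwise nonlinearity placed before the filtering separates them. These are exact identifiability results, and no stability is claimed.

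**Index Terms**—Invariance, completeness, moments, histograms, MetaFormer.

## 1 Introduction

The simplest invariant backbone filters an image once, processes each response vector separately, and pools the results. After the filtering, it has no access to where a response occurred. One would expect such a model to confuse some images that differ by more than a rigid motion.

### 1.1 Completeness as a Test of Architecture

An invariant representation is *complete* if it identifies two images only when they are congruent. An incomplete fixed front-end imposes errors that no amount of back-end capacity can remove. Completeness therefore separates a loss of information from a loss of efficiency.

### 1.2 State of the Art and Motivation

Existing routes to completeness use different resources. *Differential signatures* use nonlinear expressions in directional derivatives [2]. *Message passing* uses several rounds of aggregation [3], [4]. *Distance histograms* need only one round, but identify only generic configurations [5].

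Qi et al. [1] prove that continuous local linear operators on scalar channels are constant pointwise maps if they commute with compactly supported diffeomorphisms. Their Corollary 1 observes that a back-end made of these maps creates no spatial interaction. Their Proposition 1 then recommends interleaving it with spatial operators. Neither statement determines whether the non-interleaved design is incomplete.

*Motivation.* Two questions remain. 1) Can this spatial blindness be strengthened to a lower bound on discrimination? 2) If not, how small can a complete front-end be?

### 1.3 Main Ideas and Contributions

The planar argument has three steps.

1. If two images produce the same set of response vectors, their responses are generally related by a local change of coordinates.
2. The difference between the original and transformed Laplacians annihilates the responses. A dimension count extends this relation from finitely many filters to all radial moments.
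3. Equality of the sets of radial moment sequences forces congruence.

All images below have compact support. The contributions are as follows.

- **Finite completeness.** Nine Gaussian-windowed radial moments identify every planar image of nonzero total intensity, with no genericity assumption (Theorem 1).
- **Optimal filter count.** For nonnegative planar images, the histogram of one specially constructed blur suffices (Theorem 2).
- **A lower bound in space.** For $d\ge3$, every linear isotropic front-end is incomplete, and interleaving separates a pair that all such front-ends confuse (Theorem 3).

To our knowledge, Theorems 1 and 2 are the first completeness results without genericity for a single layer of finitely many fixed linear isotropic filters.

## 2 Related Work

### 2.1 Histograms and Signatures

Histograms of filter responses are classical descriptors [6], [7]. Cartan's equivalence method, developed for vision by Calabi et al. [2], recognizes an object from the range of a list of differential invariants. Theorem 1 is also a signature theorem. Its channels, however, contain no gradient lengths or angles from which to read off the metric.

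### 2.2 Complete Networks

Delle Rose et al. [3] identify all planar point clouds with three rounds of distance-based refinement. Such refinement is incomplete in three dimensions [8], where Dym et al. [4] obtain completeness with four layers of scalar and vector features. These models evaluate features on the cloud. Ours evaluates them throughout the plane, as an image backbone does.

For images, Yarotsky [9] proves universality using non-scalar channels. Karella et al. [10] observe that locally invariant features perform well without equivariant branches. Sergeant-Perthuis et al. [11] classify Lipschitz nonlinear diffeomorphism-equivariant operators on scalar fields as pointwise maps.

### 2.3 Sources of the Techniques

The polynomials $f*|x|^{2n}$ and their Laplacian recursion appear in work on circular means [12]. Recovering the distance to the barycenter is a step in [3]. Lemma A.2 adapts the classical argument for isoparametric functions, and Lemma B.1 uses the symbol-counting idea of Cartan's test for involution [13]. Proposition 2(a) adapts zero flipping from phase retrieval [14]. The matrix pencils in Theorem 3 are classical singular pencils.

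## 3 Foundations

### 3.1 Notations

- An *image* is a compactly supported real function $f\in L^1(\mathbb R^d)$. Its *mass* is $\int f$.
- Two images are *congruent* if they differ by a rigid motion, with reflections allowed.
- $G(x)=e^{-|x|^2/2}$, and $(r,\theta)$ are planar polar coordinates.
- A *linear isotropic front-end* is a map $f\mapsto\Phi_f=(f*K_1,\dots,f*K_k)$ with radial kernels $K_i$.
- The *signature* of $f$ is the set $\Phi_f(\mathbb R^d)\cup\{0\}$.
- The *histogram* of $f$ is the measure $E\mapsto|\Phi_f^{-1}(E)|$ on $\mathbb R^k\setminus\{0\}$.

For Schwartz kernels, the signature is compact and equals the support of the histogram together with $0$. Thus the histogram determines the signature.

### 3.2 Radial Moments

For planar images $f$ and $h$, define the polynomials

$$p_n=f*|\cdot|^{2n},\qquad q_n=h*|\cdot|^{2n},\qquad n\ge0,$$

and write $p=(p_n)$ and $q=(q_n)$. They satisfy

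$$\Delta p_n=4n^2p_{n-1},\qquad f*G=\sum_{n\ge0}\frac{(-1/2)^n}{n!}\,p_n. \tag{1}$$

The series converges locally uniformly with all derivatives. Convolution with $G$ is injective, so the functions $p_n$ determine $f$. Up to congruence, their unordered values suffice.

**Proposition 1** (Rigidity of radial moments). *If $f$ has nonzero mass and $p(\mathbb R^2)=q(\mathbb R^2)$ as sets of sequences, then $f$ and $h$ are congruent.*

The proof is in Appendix A.

## 4 The Limits of the Interleaving Principle

### 4.1 Finite Completeness: Why Nine Filters Suffice

**Theorem 1** (Nine-filter completeness). *Let*

$$\Phi_f=\big(f*(|\cdot|^{2j}G)\big)_{j=0}^{8}. \tag{2}$$

*Two compactly supported planar images of nonzero mass have the same signature if and only if they are congruent. The same holds for their histograms.*

*Proof sketch.* The channels are linearly equivalent to $u_j=\Delta^j(f*G)$, $j\le8$. Apart from a rank-one case, equal signatures give a second-order operator annihilating $1,u_0,\dots,u_7$. We show that it annihilates every $u_j$, and then apply Proposition 1. Appendix B gives the full proof. □

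Three points clarify the statement.

- **Relation to moments.** These are local moments of angular order zero, with a Gaussian window in place of the disc used in [1]. On nonnegative images they are nonnegative, so taking magnitudes changes nothing.
- **Scope.** By dilation, any fixed Gaussian scale works. The proof also applies unchanged to compactly supported finite signed measures of nonzero mass, including point clouds.
- **Interpretation.** Corollary 1 of [1] remains true. It cannot be strengthened to say that fixed isotropic front-ends necessarily lose discriminative information in the plane.

**Corollary 1** (Universality without interleaving). *Let $\mathcal K$ be an $L^1$-compact set of planar images of nonzero mass. Every continuous congruence-invariant function on $\mathcal K$ is a uniform limit of models*

$$f\longmapsto \rho\Big(\int_{\mathbb R^2}\varphi(\Phi_f(x))\,dx\Big),$$

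*where $\Phi$ is the fixed front-end (2) and $\varphi,\rho$ are ReLU networks. The integral may be replaced by a channelwise supremum.*

*Proof.* Consider nonnegative continuous piecewise linear functions $\varphi$ with compact support in $\mathbb R^9\setminus\{0\}$. Every such function is a ReLU network [15]. Both pooled statistics are continuous in $f\in L^1$.

If two signatures differ, some $\varphi$ vanishes on one and is positive somewhere on the other. By Theorem 1, either family of statistics therefore separates congruence classes. Stone–Weierstrass gives a polynomial in finitely many statistics that approximates the target. Approximate this polynomial by $\rho$. □

### 4.2 Optimal Width: Why One Designed Filter Suffices

**Theorem 2** (One-filter completeness). *There is a positive, strictly radially decreasing Schwartz function $K$ on $\mathbb R^2$ with the following property. Nonnegative compactly supported images $f,h$ are congruent if and only if*

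$$|\{f*K>t\}|=|\{h*K>t\}|\qquad\text{for all }t>0.$$

*Proof sketch.* On successive distant annuli, $K$ is an affine function of a small polynomial perturbation of $r^2$. Monotonicity assigns these annuli to separate parts of the histogram. Analytic continuation and differentiation in the perturbation recover the joint law of the $p_n$ on every circle. Appendix C gives the full proof. □

The kernel must be chosen with care.

**Proposition 2** (Two planar obstructions). *Each of the following front-ends gives the same histogram to two noncongruent smooth nonnegative images:*

*(a) the Gaussian $G$ alone;*

*(b) any finite bank of compactly supported radial kernels.*

*Proof.* (a) Write $z=x_1+ix_2$ and set

$$\Pi_1=\operatorname{Re}\big(z^2(r^2+i)^2\big),\qquad \Pi_2=\operatorname{Re}\big(z^2(r^4+1)\big).$$

Choose nonzero nonnegative radial functions $b,b_0\in C_c^\infty$, with $b_0=1$ on the support of $b$. For small $\delta>0$, the images

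$$f_l=G^{-1}\big(b_0+\delta\,\Pi_l(-\partial)b\big),\qquad l=1,2,$$

are nonnegative. Integration by parts gives

$$f_l*G=G\,(B_0+\delta\,\Pi_lB),$$

where $B_0$ and $B>0$ are the radial Laplace transforms of $b_0$ and $b$. Since $|(r^2+i)^2|=r^4+1$, the two responses differ on each centered circle by a rotation. Their histograms therefore agree.

Both images are even, so a congruence must fix their common barycenter $0$. The second angular Fourier coefficient of $f_2*G$ has constant phase in $r$, while that of $f_1*G$ does not. Hence no congruence exists.

(b) Place two copies of a bump at distance $L$, and then at distance $2L$. For large $L$ the responses of the copies have disjoint supports, so the histograms agree. □

### 4.3 The Lower Bound: Why Volumes Are Different

**Theorem 3** (Separation in dimension at least three). *For every $d\ge3$ there are noncongruent nonnegative $f,h\in C_c^\infty(\mathbb R^d)$ with the same joint histogram under every linear isotropic front-end, even one that includes the identity channel. Nevertheless, for some radial $K_0\in C_c^\infty$,*

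$$\int f^2\,(f^2*K_0)\ne\int h^2\,(h^2*K_0). \tag{3}$$

*Proof.* Define traceless symmetric matrices by

$$x^TAx=x_1^2-x_2^2,\quad x^TBx=2x_1x_2,\qquad x^TA'x=2x_1x_3,\quad x^TB'x=2x_2x_3.$$

Both $sA+tB$ and $sA'+tB'$ have eigenvalues $\pm\sqrt{s^2+t^2},0,\dots,0$. By the Cramér–Wold theorem, the two pairs of quadratic forms have the same joint law on every centered sphere.

Choose nonzero radial $b_1,b_2\in C_c^\infty$ with disjoint supports, and set

$$f=b_0+b_1\,x^TAx+b_2\,x^TBx,\qquad h=b_0+b_1\,x^TA'x+b_2\,x^TB'x.$$

Here $b_0\in C_c^\infty$ is radial and makes both functions nonnegative.

Every traceless quadratic form $Y$ satisfies $Y(\partial)\gamma(|x|^2)=4\gamma''(|x|^2)Y(x)$. Thus $b_iY=Y(\partial)\Gamma_i$ for a radial $\Gamma_i\in C_c^\infty$ independent of $Y$. For radial $K$, it follows that $(b_iY)*K$ is $Y$ times a radial function independent of $Y$.

Consequently, $\Phi_f(x)$ is a function of $(|x|,x^TAx,x^TBx)$, and $\Phi_h(x)$ is the same function of $(|x|,x^TA'x,x^TB'x)$. The histograms agree.

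To prove (3), let $\Sigma_f=\int f^2xx^T\,dx$. For uniform $\omega\in S^{d-1}$ and traceless symmetric $M$,

$$\mathbb E[(\omega^TM\omega)\omega\omega^T]=\frac{2M}{d(d+2)},\qquad
\mathbb E[(\omega^TM\omega)^2\omega\omega^T]=\frac{2\operatorname{tr}(M^2)I+8M^2}{d(d+2)(d+4)}.$$

Hence $\Sigma_f=c_0I+c_1A+c_2B+c_3A^2+c_4B^2$ with $c_3,c_4>0$. The same constants give $\Sigma_h$ in terms of $A',B'$.

Every trace in the expansion of $\operatorname{tr}\Sigma_f^2$, except $\operatorname{tr}(A^2B^2)$, is determined by the spectra of $sA+tB$. The remaining traces are

$$\operatorname{tr}(A^2B^2)=2,\qquad \operatorname{tr}(A'^2B'^2)=1.$$

Thus $\operatorname{tr}\Sigma_f^2-\operatorname{tr}\Sigma_h^2=2c_3c_4>0$.

Take $K_0=|x|^4$ on a sufficiently large ball. Since $f$ is even,

$$\int f^2(f^2*K_0)=\iint(|x|^2+|y|^2)^2f(x)^2f(y)^2\,dx\,dy+4\operatorname{tr}\Sigma_f^2.$$

The double integral is the same for $h$, because $f$ and $h$ have the same law on each sphere. This proves (3). The statistic in (3) is invariant under rigid motions, so $f$ and $h$ are not congruent. □

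That statistic consists of a pointwise square, an isotropic filter with a skip connection, a pointwise product, and pooling. Theorem 3 therefore gives an exact benefit of interleaving. It does not cover front-ends that use magnitudes of moments of nonzero angular order.

## 5 Conclusion

For linear isotropic front-ends and compactly supported nonnegative images, the information lost by omitting interleaving depends on the dimension. In the plane, a suitable front-end loses none. In higher dimensions, every front-end loses some.

The planar results give no bounds on conditioning, discretization error, or back-end size, so they are consistent with the experimental gains in [1]. The least number of consecutive moments needed in (2) lies between two and nine and remains undetermined. Images of zero mass are not treated.

## Appendix A: Proof of the Rigidity of Radial Moments

Throughout, analytic means real-analytic. We repeatedly use that an analytic function on a connected open set vanishes identically if it vanishes on a set of positive measure.

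### A.1 Auxiliary Setup

Let $\Phi,\Psi$ be families of analytic functions on $\mathbb R^2$ with the same finite or countable index set. A family has *rank two* if two of its members have a Jacobian that is not identically zero. A *matching* is an analytic diffeomorphism $\psi$ from a disc onto an open set such that $\Phi=\Psi\circ\psi$.

**Lemma A.1** (Existence of matchings). *Suppose that $\Phi$ has rank two and $\Phi(x)\in\Psi(\mathbb R^2)$ for almost every $x$. Then almost every $x$ lies in the domain of a matching. In particular, $\Psi$ has rank two.*

*Proof.* Choose a pair $\bar\Phi$ of components with nonzero Jacobian, and let $\bar\Psi$ be the corresponding pair. The critical values of $\bar\Psi$ form a null set by Sard's theorem. Their preimage under $\bar\Phi$ is also null, since $\bar\Phi$ is a local diffeomorphism almost everywhere.

Cover the regular points of $\bar\Psi$ by countably many discs $V$ on which it is a diffeomorphism, and put $\psi_V=(\bar\Psi|_V)^{-1}\circ\bar\Phi$. The sets $\{\Phi=\Psi\circ\psi_V\}$ cover almost all of the plane. Almost every point of each set is a density point and is regular for $\bar\Phi$. Near such a point, $\psi_V$ is a matching by analyticity. □

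For a matching, define

$$P_\psi w=\Delta w-\big(\Delta(w\circ\psi^{-1})\big)\circ\psi. \tag{A.1}$$

This operator has analytic coefficients, has order at most two, and annihilates constants. Its second-order symbol is the difference between the Euclidean cometric and the cometric pulled back by $\psi$. The symbol vanishes identically exactly when $\psi$ is the restriction of a rigid motion.

### A.2 The Exceptional Case

**Lemma A.2** (Dependent ratios). *Let $f$ be a planar image that is not radial about $0$. Put $w_n=\partial_\theta p_n$, and let $\nu$ be the first index with $w_\nu\ne0$. Suppose that, on some open set, a nonvanishing analytic vector field annihilates all ratios $w_n/w_\nu$. Then there are $b\in\mathbb R^2$, an integer $m\ge0$, and $c\in\mathbb R$ such that $w_\nu$ is harmonic and homogeneous of degree $m$ in $x-b$, and*

$$\frac{w_{\nu+1}}{w_\nu}=\frac{(\nu+1)^2}{m+1}|x-b|^2+c. \tag{A.2}$$

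*Proof.* By (1), the index $\nu$ exists and $\Delta w_n=4n^2w_{n-1}$. Thus $H=w_\nu$ is harmonic, and $w_\nu,w_{\nu+1},w_{\nu+2}$ are linearly independent.

Put $\eta=w_{\nu+1}/H$. Shrink the open set so that $H$ and $\nabla\eta$ do not vanish and every ratio is a function of $\eta$. Write $w_{\nu+2}=H\,B(\eta)$. By linear independence, we may also assume that $B''$ does not vanish. Applying $\Delta$ and dividing by $H$ gives

$$4(\nu+2)^2\eta=4(\nu+1)^2B'(\eta)+B''(\eta)|\nabla\eta|^2.$$

Hence $|\nabla\eta|$ is a function of $\eta$. We can therefore write $\eta=g(s)$ with $|\nabla s|=1$ and $g'\ne0$. The equation $\Delta(H\eta)=4(\nu+1)^2H$ becomes

$$g''+g'\Big(\Delta s+2\,\frac{\nabla s\cdot\nabla H}{H}\Big)=4(\nu+1)^2. \tag{A.3}$$

The expression in parentheses is thus a function $R(s)$ of $s$ alone.

The gradient lines of $s$ are straight. Along each of them, $(\Delta s)'=-(\Delta s)^2$, so $\Delta s$ is either $0$ or $1/(s-s_0)$. Along the same line, $H$ is a polynomial in $s$, and all residues of $2H'/H$ are even integers. Therefore $R$ is rational, and $s_0$, if present, is its only pole of odd residue. Since nearby lines share the same $R$, either $\Delta s=0$ on all of them, or $\Delta s=1/(s-s_0)$ with a common $s_0$.

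In the first case, $s$ is affine. By (1), $\partial_\theta(f*G)/H$ is locally a function of $s$. On each level line, the analytic function $\partial_\theta(f*G)$ is consequently a multiple of the polynomial $H$. It decays at infinity, so it vanishes on these lines and hence everywhere. Then $f$ is radial, a contradiction.

In the second case, $x-(s-s_0)\nabla s$ has zero differential and equals a constant $b$. We may therefore take $s=|x-b|$. By (A.3), $H$ is locally a product of a radial and an angular function about $b$. Its homogeneous harmonic components have distinct angular frequencies, so only one is nonzero. Call its degree $m$.

Equation (A.3) now reads $g''+(2m+1)g'/s=4(\nu+1)^2$. Its solutions are the right side of (A.2) plus a multiple of $s^{-2m}$, or of $\log s$ when $m=0$. That multiple is zero because $Hg=w_{\nu+1}$ is a polynomial. □

### A.3 Proof of Proposition 1

The masses $p_0$ and $q_0$ agree. Normalize them to $1$, and translate each barycenter to the origin. Then $p_1=|x|^2+c_f$ and $q_1=|x|^2+c_h$. Their minima agree, so $c_f=c_h$. Thus $p(x)=q(y)$ implies $|x|=|y|$, and

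$$p(\{|x|=r\})=q(\{|x|=r\})\qquad\text{for every }r. \tag{A.4}$$

If all $p_n$ are radial, (A.4) gives $p=q$, and we are done. Otherwise $p$ has rank two, because the Jacobian of $(p_1,p_n)$ is $2\partial_\theta p_n$. Lemma A.1 then supplies matchings in both directions.

Suppose that $f$ and $h$ are not congruent. By analyticity and (1), no matching is the restriction of a rigid motion.

*Step 1: both images are exceptional.* Let $\psi$ be any matching with $p=q\circ\psi$. By (1), $P_\psi p_n=0$ for all $n$. Since $\psi$ preserves $r$, the operator $P_\psi$ annihilates every function of $r$. In polar coordinates it therefore has the form

$$P_\psi=(X+a)\,\partial_\theta,$$

where $X$ is an analytic vector field and $a$ is a function. Here $X\not\equiv0$, because $\psi$ is not an isometry.

Put $w_n=\partial_\theta p_n$ and $w_n'=\partial_\theta q_n$. Then $(X+a)w_n=0$, so $X$ annihilates all ratios $w_n/w_\nu$.

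Since $\psi$ preserves $r$, we also have $w_n=\lambda\,(w_n'\circ\psi)$ for a nonvanishing function $\lambda$ independent of $n$. The two sequences thus have the same first nonzero index, and

$$w_n/w_\nu=(w_n'/w_\nu')\circ\psi. \tag{A.5}$$

Lemma A.2 applies to both images and yields parameters $(b,m,c)$ and $(b',m',c')$. By (A.2), these do not depend on $\psi$.

*Step 2: a second distance is preserved.* Work on a small open set avoiding $0$, $b$ and $\psi^{-1}(b')$. Put $s=|x-b|$ and $s'=|\psi(x)-b'|$. Equations (A.2) and (A.5) give

$$\frac{(\nu+1)^2}{m+1}s^2+c=\frac{(\nu+1)^2}{m'+1}s'^2+c'. \tag{A.6}$$

Since $Xs=0$, the symbol of $P_\psi$ vanishes on $ds$. Hence $ds$ has unit length in the pulled-back metric, as does $ds'$. By (A.6), $s'$ is a function of $s$, so $s'=\pm s+e$ for a constant $e$. Substitution into (A.6) forces $m=m'$ and $e=0$. By analyticity,

$$|\psi(x)|=|x|,\qquad |\psi(x)-b'|=|x-b| \tag{A.7}$$

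throughout the domain of every matching.

The triangle inequality now gives $|b'|\le|x|+|x-b|$ for almost every $x$, so $|b'|\le|b|$. By symmetry, $|b'|=|b|$. Rotate $h$ so that $b'=b$.

*Step 3: conclusion.* If $b\ne0$, then (A.7) makes $\psi$ the identity or the reflection in the line through $0$ and $b$. This is a contradiction.

If $b=0$, the ratios in (A.5) are radial rational functions, and they agree for the two images. Moreover $m\ge1$, because $w_\nu$ has mean zero on circles. After another rotation of $h$, we have $w_\nu'=\mu w_\nu$ for some $\mu>0$. Hence $w_n'=\mu w_n$ for all $n$, and each $q_n-\mu p_n$ is radial.

By (A.4), $p_\nu$ and $q_\nu$ have the same oscillation on every circle, so $\mu=1$. The maxima of $p_n$ and $q_n$ on every circle also agree, so $p_n=q_n$. This is again a contradiction. □

## Appendix B: Proof of the Main Theorem

### B.1 From Eight Equations to Infinitely Many

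**Lemma B.1** (Finite determinacy). *Let $u$ be analytic on a disc, put $u_i=\Delta^iu$, and suppose that $1,u_0,\dots,u_7$ are linearly independent over $\mathbb R$. Let $P$ be a linear differential operator of order at most two with analytic coefficients. If $P$ annihilates $1,u_0,\dots,u_7$, then it annihilates every $u_i$.*

*Proof.* Assume $P\ne0$. Let $\mathbb F$ be the fraction field of the analytic functions on the disc, and let $\mathcal D$ be the ring of differential operators with coefficients in $\mathbb F$. For $0\le j\le4$, define the left ideals

$$I_j=\{Q\in\mathcal D:\ Q1=Qu_0=\dots=Qu_{7-j}=0\}.$$

They form an increasing chain, and $Q\in I_j$ implies $[Q,\Delta]\in I_{j+1}$.

The $9-j$ functions defining $I_j$ have linearly independent Taylor series. Some maximal minor of their matrix of derivatives is therefore nonzero, which gives

$$\dim_{\mathbb F}\mathcal D/I_j=9-j.$$

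Let $I_j^n$ consist of the elements of $I_j$ of order at most $n$. Their order-$n$ symbols form a space $S_j^n$ of binary forms in $\xi_1,\xi_2$. Put $e_j(n)=n+1-\dim S_j^n$. Then

$$\sum_{n\ge0}e_j(n)=9-j,\qquad e_{j+1}(n)\le e_j(n).$$

We have $\xi_1S_j^n+\xi_2S_j^n\subset S_j^{n+1}$. For any nonzero space $S$ of binary forms of one degree,

$$\dim(\xi_1S+\xi_2S)\ge\dim S+1. \tag{B.1}$$

Indeed, if $\sigma\in S$ is divisible by the least possible power of $\xi_2$, then $\xi_1\sigma\notin\xi_2S$.

Since $P\in I_0$, every $S_j^2$ is nonzero. Consequently,

$$e_j(0)\le1,\qquad e_j(1)\le2,\qquad 2\ge e_j(2)\ge e_j(3)\ge\cdots.$$

Also, once $e_j(n)$ vanishes, it vanishes for all larger $n$.

We claim that, for some $j\le3$ and $n\in\{2,3\}$,

$$I_j^n=I_{j+1}^n,\qquad e_{j+1}(n+1)=e_{j+1}(n). \tag{B.2}$$

Suppose first that $e_1(3)=2$. By (B.1), $e_1$ begins with the maximal values $1,2,2,2$, and so does $e_0$. Thus (B.2) holds with $j=0$ and $n=2$.

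Suppose instead that $e_1(3)\le1$. Put

$$\ell_j=\sum_{n\le3}e_j(n),\qquad t_j=\sum_{n\ge4}e_j(n).$$

Then $\ell_1\le6$ and $\ell_1+t_1=8$, so $t_1\ge2$. Each step $j\to j+1$ lowers exactly one of these two sums by one. As long as $t_j>0$, we have $\ell_j\ge4$. Hence there is a first step with $j\in\{1,2,3\}$ that lowers $t_j$.

At that step, $I_j^3=I_{j+1}^3$ and $t_{j+1}\ge1$. It follows that $e_{j+1}(4)=e_{j+1}(3)=1$. This proves (B.2).

Fix such $j,n$ and let $J=\mathcal D I_j^n$. By (B.1) and (B.2),

$$S_{j+1}^{n+1}=\xi_1S_{j+1}^n+\xi_2S_{j+1}^n,$$

so $I_{j+1}^{n+1}\subset J$. For $Q\in I_j^n$, the commutator $[Q,\Delta]$ has order at most $n+1$ and belongs to $I_{j+1}$. Therefore

$$Q\Delta=\Delta Q+[Q,\Delta]\in J.$$

Thus $J\Delta\subset J$. Since $P\in J$ and every element of $J$ annihilates $u_0$, we obtain $P\Delta^iu_0=0$ for all $i$. □

### B.2 Proof of Theorem 1

Congruent images have the same signature and histogram. For the converse, assume that the signatures agree.

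The function $\Delta^jG$ is $G$ times a polynomial of exact degree $j$ in $r^2$. After an invertible linear change of channels, we may therefore use

$$u_j=\Delta^j(f*G),\qquad v_j=\Delta^j(h*G),\qquad 0\le j\le8.$$

These are analytic Schwartz functions, and $u_0,v_0$ are nonzero almost everywhere. Decay and the Fourier transform show that $1,u_0,u_1,\dots$ are linearly independent. The same holds for the $v_j$.

We claim that, for almost every $x$, there is a $y$ with

$$u_j(x)=v_j(y)\qquad\text{for all }j\ge0. \tag{B.3}$$

*Rank two.* If either nine-channel family has rank two, Lemma A.1 shows that both do and gives a matching $\psi$ near almost every $x$. The operator $P_\psi$ annihilates $1,u_0,\dots,u_7$. By Lemma B.1, it annihilates every $u_j$. Induction using (A.1) gives $u_j=v_j\circ\psi$ for all $j$.

*Rank one.* Otherwise, cover $\{\nabla v_0\ne0\}$ by countably many coordinate rectangles $V$ with first coordinate $v_0$. On each rectangle, $v_1=F_1(v_0)$ and $v_2=F_2(v_0)$ for analytic functions $F_1,F_2$.

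Apply Sard's theorem to $v_0$ and use density points as in Lemma A.1. For almost every $x$, we obtain a rectangle $V$ such that $u_0(x)\in v_0(V)$ and the identities $u_1=F_1(u_0)$, $u_2=F_2(u_0)$ hold near $x$.

For either $w=u_0$ or $w=v_0$, the chain rule gives

$$F_2(w)=F_1''(w)|\nabla w|^2+F_1'(w)F_1(w).$$

Linear independence implies $F_1''\not\equiv0$. Thus $|\nabla w|^2=E(w)$, with the same function $E$ in both cases. It is analytic because $v_0$ is a coordinate on $V$. The recursion $F_{j+1}=F_j''E+F_j'F_1$ now gives $u_j=F_j(u_0)$ and $v_j=F_j(v_0)$ for all $j\ge1$. This proves (B.3).

For a pair $(x,y)$ satisfying (B.3), push $f$ forward by $|x-\cdot|^2$ and $h$ forward by $|y-\cdot|^2$. The resulting compactly supported measures have equal integrals against every $s^je^{-s/2}$. By Weierstrass approximation they coincide, so $p(x)=q(y)$.

The set $q(\mathbb R^2)$ is closed in the product topology, because $q_1$ is proper. Hence $p(\mathbb R^2)\subset q(\mathbb R^2)$. The reverse inclusion follows by symmetry, and Proposition 1 completes the proof. □

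## Appendix C: Proof of the One-Filter Theorem

### C.1 Construction

Let $k_1,k_2,\dots$ list all polynomials with rational coefficients, each infinitely often. Put $R_n=10^n$. Choose $0<\varepsilon_n<1/n$ so that $\varepsilon_nk_n(|x|^2)$ and its Hessian have norm at most $1/n$ on $|x|\le2R_n$. Then

$$Q_n(r)=r^2+\varepsilon_nk_n(r^2)$$

defines a strictly convex radial function on that disc, with $Q_n'(r)>0$ for $0<r\le2R_n$.

Choose smooth cutoffs $0\le\chi_n\le1$ that equal $1$ on $|r-R_n|\le n$ and vanish for $|r-R_n|\ge n+1$. Take their derivatives of each order to be bounded uniformly in $n$. Their supports are disjoint. Set

$$\kappa(r)=re^{-r^2/2}\Big(1-\sum_n\chi_n(r)\Big)+\sum_n\beta_n\chi_n(r)Q_n'(r),\qquad K(x)=\int_{|x|}^\infty\kappa(r)\,dr.$$

If $\beta_n>0$ tends to zero sufficiently fast, $K$ is a positive, strictly radially decreasing Schwartz function. For suitable constants $\alpha_n$,

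$$K=\alpha_n-\beta_nQ_n\qquad\text{on }|r-R_n|\le n. \tag{C.1}$$

### C.2 Reading One Annulus

Congruent images have equal histograms. Conversely, suppose that $f,h\ge0$ have equal histograms under $K$. Integration shows that their masses agree. The zero case is trivial, so normalize the mass to $1$. Center both barycenters at $0$, and choose $D$ so that both supports lie in $|x|\le D$.

For $n\ge2D+1$, put

$$\Omega_n=\{|x|<R_n+n\},\qquad A_n^f(t)=|\{x\in\Omega_n:(f*Q_n)(x)<t\}|.$$

For $R_n<\rho<R_n+1$, we claim that

$$\{f*K>K(\rho)\}=\{x\in\Omega_n:(f*Q_n)(x)<Q_n(\rho)\}.$$

By positivity and monotonicity, both sets contain $|x|<\rho-D$ and exclude $|x|>\rho+D$. Between these radii, (C.1) gives $f*K=\alpha_n-\beta_n f*Q_n$. This proves the claim. The same holds for $h$, so $A_n^f=A_n^h$ on an open interval.

Both area functions are analytic on the larger interval $(Q_n(D),Q_n(R_n+1))$. Indeed, for $t$ in this interval, the polynomial $f*Q_n$ is convex on $\Omega_n$, below $t$ at $0$, and above $t$ on $\partial\Omega_n$. Each ray crosses the level once and transversally. The implicit function theorem and the polar area formula give analyticity. Therefore

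$$A_n^f(t)=A_n^h(t)\qquad\text{for }D^2+1<t<Q_n(R_n+1). \tag{C.2}$$

Write $p_1=r^2+c_f$ and $q_1=r^2+c_h$. Since $|f*Q_n-p_1|\le1/n$ on $\Omega_n$, we have $A_n^f(t)\to\pi(t-c_f)$, and similarly for $h$. Thus $c_f=c_h$.

### C.3 Recovering the Joint Law

Fix a rational polynomial $k(s)=\sum_i a_is^i$, and put $U=\sum_i a_ip_i$ and $V=\sum_i a_iq_i$. Let $\varphi\in C_c^\infty((D^2+1,\infty))$, and let $B$ be a sufficiently large fixed disc. By (C.2), the smooth function

$$\varepsilon\longmapsto\int_B\big[\varphi(p_1+\varepsilon U)-\varphi(q_1+\varepsilon V)\big]\,dx$$

vanishes at $\varepsilon_n$ for every large $n$ with $k_n=k$. These zeros accumulate at $0$, so all its derivatives vanish there:

$$\int\varphi^{(j)}(r^2+c_f)\,(U^j-V^j)\,dx=0.$$

Write $\langle\cdot\rangle_r$ for the average on the circle of radius $r$. The average of a polynomial is a polynomial in $r^2$. Integration by parts in $r^2$ shows that $\langle U^j-V^j\rangle_r$ has degree less than $j$ in $r^2$. Since the rational numbers $a_i$ are arbitrary, comparison of coefficients gives

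$$\deg_{r^2}\big\langle p_{n_1}\cdots p_{n_j}-q_{n_1}\cdots q_{n_j}\big\rangle_r<j. \tag{C.3}$$

It remains to remove this polynomial ambiguity. Fix $W=p_{n_1}\cdots p_{n_j}$ and $W'=q_{n_1}\cdots q_{n_j}$, and define the Laurent polynomials

$$L_N(r)=r^{-2N}\langle Wp_N-W'q_N\rangle_r,\qquad N\ge0.$$

For a unit vector $\omega$,

$$r^{-2N}p_N(r\omega)=\int\Big(1-\frac{2\,\omega\cdot y}{r}+\frac{|y|^2}{r^2}\Big)^Nf(y)\,dy.$$

By the binomial theorem, the coefficient of each fixed power of $r$ in $L_N$ is a polynomial in $N$. By (C.3), $L_N$ contains no power higher than $r^{2j-2N}$. Each coefficient therefore vanishes for all large $N$, and hence for every $N$. Taking $N=0$ gives

$$\langle W\rangle_r=\langle W'\rangle_r.$$

Thus $p$ and $q$ have the same joint moments on every circle. Each coordinate is bounded there, so their joint laws agree. The supports of these laws are the images of the circle under $p$ and $q$. It follows that $p(\mathbb R^2)=q(\mathbb R^2)$, and Proposition 1 shows that $f$ and $h$ are congruent. □
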